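# A SHORT CONVERGENCE PROOF FOR ZEROTH-ORDER RIEMANNIAN OPTIMIZATION ON FIXED-RANK MANIFOLDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Zeroth-order Riemannian gradient descent (ZO-RGD) trains fixed-rank updates of a language model with two loss evaluations per step. Its original convergence proof estimates the mean vector and second moment of the gradient estimator, and controls the retraction by a perturbation argument for block matrices. We give a shorter, self-contained proof from two elementary facts. A product of three matrices bounds the retraction error, and one rule for monomials bounds all the required higher moments of the search direction. The theorem then follows by averaging a scalar inequality. The proof covers the full algorithm with its original stepsize and constants. It does not use the original restriction on the length of the realized steps, and it lowers the dimension dependence of the finite-difference term from quartic to cubic.

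## 1 INTRODUCTION

Large language models can be fine-tuned from forward passes alone, which saves the memory that backpropagation spends on activations (Malladi et al., 2023). ZO-RGD (Anonymous, 2026) does this while keeping every learned matrix update at a prescribed rank. It takes a finite difference along a normalized random tangent direction, moves along that direction, and restores the rank by a truncated singular value decomposition (SVD).

The main theorem of that paper, its Theorem 2, bounds the average squared Riemannian gradient under regularity conditions on the trajectory. Its proof passes through six lemmas, and most of the work has two causes. The retraction estimate inverts a perturbed core matrix, which must first be constructed and shown to be well conditioned. The search direction mixes spherical blocks with a Gaussian block, and the resulting moments are computed one at a time.

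We avoid both computations. Our contributions are the following.

1. We reduce one iteration to a scalar inequality whose slack is a sum of two squares. Neither the mean vector of the estimator nor its bias vector appears.
2. We replace the separate higher-moment calculations by one rule. Multiplying a monomial of degree $k$ by the squared length of the direction multiplies its mean by at most $\bar D+k$, where $\bar D$ is the ambient dimension.
3. We combine these with a three-line proof of a known global retraction bound. This gives the whole theorem, with one hypothesis fewer and a smaller finite-difference term.

## 2 RELATED WORK

**Analyses of ZO-RGD.** The algorithm, the assumptions and the target theorem are due to Anonymous (2026). A preprint with the same title (Wang et al., 2026) announces a stationarity bound based on a global retraction estimate, so we claim no priority for removing the step restriction. We know that analysis only from the preprint's own summary, and our detailed comparison is with Anonymous (2026).

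**Zeroth-order optimization.** The stepsize choice and telescoping argument follow Ghadimi & Lan (2013). Moment bounds for Gaussian directions are central to Nesterov & Spokoiny (2017), and Ajalloeian & Stich (2020) treat such estimators through their bias and variance. Ye (2026) carries the finite-difference error as a scalar in a pathwise descent inequality, as we do, in Euclidean space and with stepsizes normalized by the direction's squared length. On manifolds, Li et al. (2022) use retracted queries, while Taminiau et al. (2026) also study ambient queries along a full tangent basis.

**Retractions on fixed-rank manifolds.** The inequality in our Lemma 1 is known. Olikier et al. (2022, Proposition 4.1) prove it for the tangent cone of the bounded-rank variety, using an explicit low-rank curve. Products with a pseudoinverse in the middle appear in the retraction of Shalit et al. (2012). Up to transposition, our comparison matrix is the factor-induced retraction of Andriianov et al. (2026). Passing from a retraction bound to a descent inequality is standard (Boumal et al., 2019). We prove each of these steps below.

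## 3 PRELIMINARIES

### 3.1 Fixed-rank manifold geometry

Unmarked norms and inner products are Euclidean, which means Frobenius for matrices. Let $X=U\Sigma V^\top$ be the thin SVD of an $m\times n$ matrix of rank $r$. The tangent space of the rank-$r$ manifold at $X$ has dimension $r(m+n-r)$, and its orthogonal projector is

$$Z\mapsto UU^\top Z+(I-UU^\top)ZVV^\top. \tag{1}$$

The pseudoinverse $X^\dagger=V\Sigma^{-1}U^\top$ has rank $r$ and spectral norm $1/\sigma_r(X)$. Let $\mathcal H_r$ be the rank-$r$ truncated SVD, with ties broken by any measurable rule. The theorem of Eckart & Young (1936) states that

$$\|\mathcal H_r(M)-M\|\le\|M'-M\|\qquad\text{whenever }\operatorname{rank}M'\le r. \tag{2}$$

### 3.2 Problem formulation and algorithm

**State.** A state is $x=(X_1,\dots,X_N,b)$, where $X_\ell\in\mathbb R^{m_\ell\times n_\ell}$ has rank $r_\ell\ge1$ and $b\in\mathbb R^{d_0}$. The Euclidean block $b$ has index $0$. The objective is $f(x)=\mathbb E_\xi F(x;\xi)$, where $F$ can also be evaluated off the manifold.

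**Gradient and weights.** At a given state, let $P_\ell$ be the projector (1) for block $\ell$, and let $P_0=I$. Write $P$ for their direct sum, so that $\operatorname{grad}f=P\nabla f$. Put

$$d_\ell=r_\ell(m_\ell+n_\ell-r_\ell),\qquad c_\ell=\frac{m_\ell n_\ell}{d_\ell}\ge1\quad(\ell\ge1),\qquad c_0=1,$$

$$\|v\|_D^2=\sum_{\ell=0}^Nc_\ell\|v_\ell\|^2,\qquad \bar D=d_0+\sum_{\ell=1}^Nm_\ell n_\ell,\qquad K=\bar D+2.$$

**ZO-RGD.** Fix an initial state $x_0$, a stepsize $\eta$ and a radius $\epsilon>0$. Step $t$ draws standard Gaussian matrices $Z_1,\dots,Z_N$, a standard Gaussian vector $z\in\mathbb R^{d_0}$ and a sample $\xi_t$, independently of each other and of the past. With the projectors taken at $x_t$, it computes

$$u_t=\left(\sqrt{m_1n_1}\,\frac{P_1Z_1}{\|P_1Z_1\|},\ \dots,\ \sqrt{m_Nn_N}\,\frac{P_NZ_N}{\|P_NZ_N\|},\ z\right), \tag{3}$$

$$s_t=\frac{F(x_t+\epsilon u_t;\xi_t)-F(x_t-\epsilon u_t;\xi_t)}{2\epsilon},\qquad y_t=x_t-\eta s_tu_t. \tag{4}$$

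The next state $x_{t+1}$ is obtained from $y_t$ by applying $\mathcal H_{r_\ell}$ to each matrix block and keeping the Euclidean block.

## 4 THEORETICAL RESULTS

The assumptions, explicit constants and complete proof are in Appendix A.

**Theorem 1 (Conditional convergence of ZO-RGD, informal).** *Under Assumptions 1–3, a run of $T$ steps with the stepsize of Anonymous (2026) satisfies*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}f(x_t)\|_D^2=\mathcal O\big(\sqrt{\bar D/T}\big)+\mathcal O(\bar D/T)+\mathcal O(\epsilon^4\bar D^3).$$

*The implied constants involve only the initial gap, the regularity constants and the weighted noise variance.*

Table 1 shows which parts of the original argument are removed and which remain.

**Table 1:** Comparison of the two proofs.

| Task | Anonymous (2026) | This paper |
|---|---|---|
| Retraction error | Extended bases, a $2r\times2r$ core, Weyl's inequality and a perturbed inverse, for short steps (Lemma 5) | One matrix product, for all steps |
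| Higher moments of the direction | A mixed fourth moment, chi-square moments and a binomial expansion (Lemma 1) | One rule for monomials |
| Mean of the estimator | Blockwise computation and a bound on the bias vector (Lemma 3) | Only a scalar covariance is needed |
| Second moment of the estimator | Expansion into spherical, Gaussian and cross terms (Lemma 4) | Read off from the same rule |
| Taylor bound, descent, telescoping | Lemmas 2 and 6 and the final proof | Retained |

The scalar argument also explains the smaller last term. If $\delta$ is the finite-difference error, the original proof bounds the vector $\mathbb E[\delta u_t]$ in norm and pays a factor $\|u_t\|$. We pair $\delta$ with the scalar $\langle\nabla f(x_t),u_t\rangle$, whose mean square is exactly the stationarity measure.

## 5 CONCLUSION

The convergence theorem for ZO-RGD follows from one matrix identity, one moment rule and the usual descent argument. The shorter proof keeps the algorithm and its stepsize unchanged and gives a slightly stronger statement. Like the original, it is conditional: the lower bound on the singular values of the iterates is assumed.

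## A CONVERGENCE ANALYSIS OF ZO-RGD

Beyond elementary calculus, linear algebra and probability, this appendix uses only the facts recalled in Section 3.1.

### A.1 Assumptions and technical lemmas

Let $\Omega$ be a fixed subset of the ambient space that almost surely contains three segments at every step: the query segment $[x_t-\epsilon u_t,\,x_t+\epsilon u_t]$, the segment $[x_t,y_t]$ and the segment $[y_t,x_{t+1}]$.

**Assumption 1 (trajectory regularity).** *For finite constants $\sigma_{\min}>0$, $G_\infty$ and $f_*$, the following hold almost surely:*

- *(i) each matrix block of each iterate has $\sigma_{r_\ell}(X_\ell)\ge\sigma_{\min}$;*
- *(ii) $\|\nabla f\|\le G_\infty$ on $\Omega$;*
- *(iii) $f\ge f_*$ at the iterates and on the query segments.*

**Assumption 2 (smoothness).** *For every $\xi$, the gradient of $F(\cdot;\xi)$ exists and is $L$-Lipschitz on $\Omega$. On $[-\epsilon,\epsilon]$, the function $\phi_t(\tau)=F(x_t+\tau u_t;\xi_t)$ has a third derivative, and $|\phi_t'''|\le\rho_3\|u_t\|^3$.*

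**Assumption 3 (stochastic model).** *On $\Omega$ we have $\nabla f=\mathbb E_\xi\nabla F$. At every iterate, $\mathbb E_\xi\|P_\ell(\nabla_\ell F-\nabla_\ell f)\|^2\le\sigma_\ell^2$ for $\ell=0,\dots,N$.*

These are the assumptions of Anonymous (2026) without its clause 1(iv), which limits every matrix step to length $\sigma_{\min}/2$. Averaging over $\xi$ shows that $\nabla f$ is $L$-Lipschitz on $\Omega$. Set

$$\sigma_D^2=\sum_{\ell=0}^Nc_\ell\sigma_\ell^2,\qquad\Delta_0=f(x_0)-f_*.$$

**Lemma 1 (retraction error).** *If $X$ has rank $r$ and $Y$ is tangent at $X$, then*

$$\|\mathcal H_r(X+Y)-(X+Y)\|\le\frac{\|Y\|^2}{2\sigma_r(X)}.$$

*Proof.* Split $Y$ into the orthogonal parts $A=UU^\top Y$ and $B=Y-A$. Then $XX^\dagger A=A$, and (1) gives $BX^\dagger X=BVV^\top=B$. Hence

$$(X+B)\,X^\dagger\,(X+A)=X+Y+BX^\dagger A.$$

The left side has rank at most $r$. By (2), the error is therefore at most

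$$\|BX^\dagger A\|\le\frac{\|A\|\,\|B\|}{\sigma_r(X)}\le\frac{\|A\|^2+\|B\|^2}{2\sigma_r(X)}=\frac{\|Y\|^2}{2\sigma_r(X)}.\qquad\square$$

**Lemma 2 (moments of the direction).** *Let $u$ be the direction (3) at a fixed state, and let $v$ be a fixed ambient vector. Then*

$$\mathbb E\langle v,u\rangle^2=\|Pv\|_D^2. \tag{5}$$

*Moreover, for $p=\langle v,u\rangle^2$ with $k=2$, and for $p=\|u\|^k$ with $k=0,2,4,\dots$,*

$$\mathbb E\big[\|u\|^2p\big]\le(\bar D+k)\,\mathbb Ep. \tag{6}$$

*Proof.* Take orthonormal coordinates in the tangent space of each block, oriented so that $Pv$ has nonnegative coordinates. Since $\langle v,u\rangle=\langle Pv,u\rangle$, each $p$ is then a nonnegative combination of monomials of degree $k$ in the coordinates of $u$.

Changing the sign of one coordinate preserves the law of $u$. So monomials with an odd exponent have mean zero, and all monomials have nonnegative mean. The $d_\ell$ squared coordinates of matrix block $\ell$ are identically distributed and sum to $m_\ell n_\ell$, so each has mean $c_\ell$. Those of $z$ have mean $c_0=1$. This proves (5).

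Now let a monomial of degree $k$ have exponent $k_j$ in $z_j$. Multiplying it by $z_j^2$ multiplies its mean by $1+k_j$, by independence and the Gaussian recursion $\mathbb Ez_j^{i+2}=(i+1)\mathbb Ez_j^i$. Multiplying it by $\|u\|^2=\bar D-d_0+\sum_jz_j^2$ therefore multiplies its mean by $\bar D+\sum_jk_j\le\bar D+k$. Summing over the monomials of $p$ proves (6). $\square$

### A.2 Formal convergence theorem and proof

**Theorem 2 (Conditional convergence of ZO-RGD, formal).** *Under Assumptions 1–3, take any positive $\Lambda\ge L+G_\infty/\sigma_{\min}$ and perform $T\ge1$ steps of ZO-RGD with*

$$\eta=\min\left\{\frac1{2\Lambda K},\ \sqrt{\frac{\Delta_0}{\Lambda K\sigma_D^2T}}\right\}, \tag{7}$$

*omitting the second entry if $\sigma_D=0$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\operatorname{grad}f(x_t)\|_D^2\le8\sqrt{\frac{\Delta_0\Lambda K\sigma_D^2}{T}}+\frac{8\Delta_0\Lambda K}{T}+R_\epsilon, \tag{8}$$

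*where $K=\bar D+2$ and*

$$R_\epsilon=\frac{\rho_3^2\epsilon^4}{9}\left[K^3+\frac{(\bar D+6)^4}{2K}\right].$$

*The bound also holds in the unweighted norm, because every $c_\ell\ge1$.*

*Proof.* Suppose first that $\eta>0$. Fix $t$, write $\mathbb E_t$ for expectation given the past, and drop the index from $x_t,y_t,u_t,s_t,\xi_t$. Put

$$a=\langle\nabla f(x),u\rangle,\qquad q=\langle\nabla F(x;\xi),u\rangle,\qquad\delta=s-q,$$

$$\lambda=\Lambda\eta\|u\|^2,\qquad g_t=\|\operatorname{grad}f(x)\|_D^2.$$

*(i) One step.* Smoothness on $[x,y]$ gives $f(y)\le f(x)-\eta as+\frac L2\eta^2s^2\|u\|^2$. Summing Lemma 1 over the blocks gives $\|x_{t+1}-y\|\le\eta^2s^2\|u\|^2/(2\sigma_{\min})$, and $f$ is $G_\infty$-Lipschitz on $[y,x_{t+1}]$. Therefore

$$\frac{f(x_{t+1})-f(x)}{\eta}\ \le\ -as+\frac\lambda2s^2\ \le\ -aq+\frac{a^2}4+\lambda q^2+(1+\lambda)\delta^2. \tag{9}$$

The second inequality holds because its right side exceeds its left side by $(\frac a2+\delta)^2+\frac\lambda2(q-\delta)^2$.

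*(ii) Averaging.* Since $\mathbb E_t[q\mid u]=a$, identity (5) and Assumption 3 give

$$\mathbb E_t[aq]=\mathbb E_ta^2=g_t,\qquad\mathbb E_tq^2=g_t+\mathbb E_t(q-a)^2\le g_t+\sigma_D^2.$$

The last step applies (5), for fixed $\xi$, to $v=\nabla F(x;\xi)-\nabla f(x)$. Applying (6) for fixed $\xi$ and using $\Lambda\eta K\le\frac12$, we get

$$\mathbb E_t[\lambda q^2]\le\Lambda\eta K\,\mathbb E_tq^2\le\tfrac12g_t+\Lambda\eta K\sigma_D^2.$$

In the Taylor expansion of $\phi_t(\epsilon)-\phi_t(-\epsilon)$ the even terms cancel, so the Lagrange remainder gives $|\delta|\le\rho_3\epsilon^2\|u\|^3/6$. Iterating (6) gives $\mathbb E_t\|u\|^6\le\bar D(\bar D+2)(\bar D+4)\le K^3$ and $\mathbb E_t\|u\|^8\le(\bar D+6)^4$. Hence

$$\mathbb E_t[(1+\lambda)\delta^2]\le\frac{\rho_3^2\epsilon^4}{36}\,\mathbb E_t\left[\|u\|^6+\frac{\|u\|^8}{2K}\right]\le\frac{R_\epsilon}4.$$

Substituting into (9) yields

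$$\frac{\mathbb E_tf(x_{t+1})-f(x_t)}{\eta}\le-\frac{g_t}4+\Lambda\eta K\sigma_D^2+\frac{R_\epsilon}4. \tag{10}$$

*(iii) Summation.* By (10) and $f\ge f_*$, every $f(x_t)$ is integrable. Taking expectations and summing over $t$ gives

$$\frac1T\sum_{t=0}^{T-1}\mathbb Eg_t\le\frac{4\Delta_0}{\eta T}+4\Lambda\eta K\sigma_D^2+R_\epsilon.$$

Let $S=\sqrt{\Delta_0\Lambda K\sigma_D^2/T}$. The choice (7) gives $\Delta_0/(\eta T)\le2\Delta_0\Lambda K/T+S$ and $\Lambda\eta K\sigma_D^2\le S$, which proves (8).

Finally, if (7) gives $\eta=0$, then $\Delta_0=0$ and every iterate equals $x_0$. By Assumption 1(iii), $x_0$ minimizes $f$ on the query segment, so $a=0$ almost surely. Then $g_t=0$ by (5), and (8) holds. $\square$

**Remark 1 (recovering the original theorem).** Take $\Lambda=L_R=L+2G_\infty/\sigma_{\min}$. Then (7) is exactly the stepsize (36) of Anonymous (2026). Its bound (37) is our (8) with the term $K^3$ in $R_\epsilon$ replaced by the larger $K^4$. Its Theorem 2 therefore follows in full, for any number of blocks, any ranks and any dimension of the Euclidean factor.
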